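# Worst-Case Accuracy Cost of Better-than-Random Multiclass Models

Claude

*Autonomous unpublished manuscript*

## Abstract

With two classes, the most accurate model is never worse than chance. With $m\ge 3$ classes and unequal prevalences, it can violate Foulle's better-than-random criterion, which requires all generalized likelihood ratios to be at least 1. We determine how much accuracy can be lost by imposing this criterion. For arbitrary class distributions, the worst-case loss is a factor of exactly $\lceil m/2\rceil$, and it is approached by problems whose Bayes accuracy tends to 1. For Gaussian classes with a common covariance matrix, in arbitrary dimension, the worst-case factor is $\sqrt m/(\log m)^{1/4}$ up to absolute constants. In the same Gaussian setting, the criterion can always be met by at most doubling the Bayes error. This bound is optimal at every error level when the number of classes and the dimension may grow. In particular, there are Gaussian problems whose Bayes accuracy tends to 50% while the accuracy of every better-than-random model tends to 0.

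## 1 Introduction

Foulle (2025) calls a multiclass model *decent* when each prediction $j$ is at least as frequent in class $j$ as in any other class, with at least one strict inequality. If all these inequalities are equalities the model is *uninformative*, and if one of them fails it is *bad*. Section 4.2 of that article suggests comparing models in two steps: retain the decent ones, then rank them with a global metric. One would like to add a guarantee that the first step always leaves a nearly optimal model. Our objective is to find the best guarantee of this kind.

Example 2 of Foulle (2025) shows that a bad model can be more accurate than an uninformative one. It does not compare that model with the best decent model built on the same features, and we know of no earlier bound on this gap. Two older lines of work are related. First, the inequalities of decency say that rejecting the hypothesis $y=j$ when $\hat y\ne j$ is an unbiased test, for every $j$. Lehmann (1957) studies a different, loss-based notion of unbiasedness for multiple decisions, and Schaafsma (1969) finds that it can leave only useless procedures. Second, Caragiannis et al. (2012) measure the price of constraints in fair division by a worst-case ratio, and we borrow this viewpoint. Their envy-freeness constraint compares entries within a row of a stochastic matrix, whereas decency compares entries within a column.

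Section 2 recalls the definitions and shows that models can be built one label at a time.

Section 3 treats arbitrary class distributions. The worst-case ratio between the Bayes accuracy and the best accuracy of a model that is not bad is $\lceil m/2\rceil$ (Theorem 1). We also give four-class problems where Cohen's $\kappa$ and Matthews' correlation coefficient are close to 1 for the Bayes model and close to 0 for every decent model.

Section 4 contains the main results, which concern Gaussian classes with a common covariance matrix, the setting of linear discriminant analysis. Decency then costs at most a doubling of the error, and no better bound holds uniformly in the number of classes and the dimension (Theorem 2). This says nothing once the Bayes accuracy falls below one half. A second construction covers all accuracy levels and shows that the worst-case ratio is of order $\sqrt m/(\log m)^{1/4}$ (Theorem 3). A single family of examples proves that both theorems are sharp.

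## 2 Reminders on Decent Models

We work with known class distributions, so the losses found below are not due to estimation.

**Definition 1.**

- A *problem* with $m\ge2$ classes consists of prevalences $\lambda_0,\dots,\lambda_{m-1}>0$ with sum 1, and of distributions $P_0,\dots,P_{m-1}$ on a feature space $\mathcal X$. We write $p_i$ for their densities with respect to a common measure, and $P_i[g]=\int g\,p_i$.
- A *model* is a family of measurable functions $h_j:\mathcal X\to[0,1]$ with sum 1, where $h_j(x)$ is the probability of predicting $j$ at $x$.
- Its normalized confusion matrix is $M_{i,j}=\mathbb P(\hat y=j\mid y=i)=P_i[h_j]$, and its accuracy is $\sum_j\lambda_jM_{j,j}$.
- We denote by $E$ the set of decent or uninformative models, that is, those with $M_{i,j}\le M_{j,j}$ for all $i,j$. In terms of the likelihood ratios $\mathrm{LR}_{i,j}=M_{j,j}/M_{i,j}$, this reads $\mathrm{LR}_{i,j}\ge1$.

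**Definition 2.** The *Bayes model* predicts the smallest index $j$ maximizing $\lambda_jp_j(x)$, and $B_j$ is the region where it predicts $j$. Its accuracy, which is the largest possible, is
$$A^*=\int\max_j\lambda_jp_j .$$
We write $A_{\rm dec}$ for the supremum of the accuracy over $E$. The *price of decency* of the problem is $A^*/A_{\rm dec}$.

Constant models belong to $E$, so $A_{\rm dec}\ge\max_j\lambda_j$.

Let $R_j$ be the region where $j$ is the smallest index maximizing $p_j(x)$. The model $(\mathbf 1_{R_j})_j$ belongs to $E$. It is the Bayes model when the prevalences are equal, so *a loss can only occur with unequal prevalences*. Unless all the $P_i$ coincide, this model is decent, because its confusion matrix has trace $\int\max_jp_j>1$. Mixing a small amount of it into any model of $E$ then gives a decent model. Including the uninformative models therefore does not change $A_{\rm dec}$.

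**Definition 3.** A bounded measurable function $g\ge0$ is *$j$-decent* if $P_i[g]\le P_j[g]$ for all $i$.

Sums and non-negative multiples of $j$-decent functions are $j$-decent. A model belongs to $E$ exactly when each $h_j$ is $j$-decent.

**Lemma 1.** *If each $g_j$ is $j$-decent and $\sum_jg_j\le1$, there is a model $h\in E$ with $h_j\ge g_j$ for all $j$. In particular, $A_{\rm dec}\ge\sum_j\lambda_jP_j[g_j]$.*

*Proof.* Take $h_j=g_j+(1-\sum_ig_i)\mathbf 1_{R_j}$. The second term is $j$-decent because $p_j\ge p_i$ on $R_j$. $\square$

## 3 Price of Decency for Arbitrary Classes

Decency does not involve the prevalences, so a rare class constrains a model as much as a frequent one. We use this to construct examples, then show that no worse example exists.

### 3.1 Effect of Rare Classes

We write $\delta_x$ for the point mass at $x$.

**Example 1.** Let $k=\lceil m/2\rceil$, $\mathcal X=\{0,\dots,k-1\}$ and $0<\varepsilon<1$. Each class $j<k$ has prevalence $(1-\varepsilon)/k$ and distribution
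$$P_j=(1-\varepsilon)\delta_j+\varepsilon\delta_0 .$$
The other classes share the prevalence $\varepsilon$ equally. Their distributions are $\delta_1,\dots,\delta_{k-1}$, together with $\delta_0$ if $m$ is even. Predicting $x$ at the point $x$ shows that $A^*\ge(1-\varepsilon)^2$.

Let $h\in E$ and $1\le j<k$. Comparison with the class of distribution $\delta_j$ gives
$$h_j(j)\le M_{j,j}=(1-\varepsilon)h_j(j)+\varepsilon h_j(0).$$
Hence $h_j(j)\le h_j(0)$, and so $M_{j,j}\le h_j(0)$. We also have $M_{0,0}=h_0(0)$. It follows that $\sum_{j<k}M_{j,j}\le1$ and
$$A_{\rm dec}\le\frac{1-\varepsilon}{k}+\varepsilon .$$

The loss remains linear in $m$ if the criterion is relaxed to $\mathrm{LR}_{i,j}\ge c$ for a fixed $c\in(0,1)$. To see this, use $P_j=\frac c2\delta_j+(1-\frac c2)\delta_0$ for $j<k$. The constraint $c\,h_j(j)\le M_{j,j}$ gives $M_{j,j}\le\frac12M_{j,j}+h_j(0)$. The constrained accuracy is thus at most $2/k+\varepsilon$, while $A^*\ge(1-\varepsilon)c/2$.

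The next example shows that the difficulty is not specific to accuracy. With $\mu_j=\mathbb P(\hat y=j)$ and $N=\sum_j\lambda_j(M_{j,j}-\mu_j)$, recall that
$$\kappa=\frac{N}{1-\sum_j\lambda_j\mu_j},\qquad \mathrm{MCC}=\frac{N}{\sqrt{1-\sum_j\lambda_j^2}\,\sqrt{1-\sum_j\mu_j^2}} .$$

**Example 2.** Let $m=4$, $\mathcal X=\{0,1\}$ and $0<\varepsilon<1/3$. Take
$$P_0=(1-\varepsilon)\delta_0+\varepsilon\delta_1,\quad P_1=\varepsilon\delta_0+(1-\varepsilon)\delta_1,\quad P_2=\delta_0,\quad P_3=\delta_1,$$
with $\lambda_0=\lambda_1=(1-\varepsilon)/2$ and $\lambda_2=\lambda_3=\varepsilon/2$. The Bayes model predicts $x$ at $x$. Its $\kappa$ and MCC tend to 1 as $\varepsilon\to0$, since $N$ and both denominators tend to $1/2$.

Let $h\in E$. For $j\in\{0,1\}$, the entry $M_{j,j}$ is an average of $h_j(0)$ and $h_j(1)$ with positive weights, and it is at least as large as both. So $h_j$ is constant and $M_{j,j}=\mu_j$.

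The overall distribution of the feature is uniform, so $M_{j,j}\le\min(1,2\mu_j)$. For $j\in\{2,3\}$ this gives $M_{j,j}-\mu_j\le2\mu_j(1-\mu_j)$. Therefore $N\le\varepsilon(1-\sum_j\mu_j^2)$. As all prevalences are at most $1/2$, every decent model has $\kappa\le2\varepsilon$ and $\mathrm{MCC}\le2\varepsilon$.

### 3.2 Optimal Bound

**Theorem 1.** *Every problem with $m\ge2$ classes satisfies*
$$A^*\le\lceil m/2\rceil\,A_{\rm dec}.$$
*For every $m$, there is a sequence of problems on a finite feature space with $A^*\to1$ and $A_{\rm dec}\to1/\lceil m/2\rceil$.*

*Proof.* The second assertion follows from the first and Example 1.

For the first, put $b_j=P_j(B_j)$, so that $A^*=\sum_j\lambda_jb_j$. Let $\sigma(j)$ be an index $i$ maximizing $P_i(B_j)$, with $\sigma(j)=j$ whenever possible. If $\sigma(j)\ne j$, then
$$\lambda_jb_j\ge\lambda_{\sigma(j)}P_{\sigma(j)}(B_j)>\lambda_{\sigma(j)}b_j,$$
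so $\lambda_{\sigma(j)}<\lambda_j$. Taking $\sigma(j)$ as the parent of $j$ thus defines a forest, whose roots are the fixed points of $\sigma$. We show that two kinds of sets of vertices each contribute at most $A_{\rm dec}$ to $\sum_j\lambda_jb_j$.

- *The set of roots.* Each $\mathbf 1_{B_j}$ is $\sigma(j)$-decent, so the model predicting $\sigma(j)$ on $B_j$ belongs to $E$. Its accuracy is at least $\sum_{j\text{ root}}\lambda_jb_j$.
- *A star*, meaning a set $S$ formed by a vertex $i$ and one or more of its children. Here $\sum_{j\in S}b_j\le\sum_{j\in S}P_i(B_j)\le1$, so $\sum_{j\in S}\lambda_jb_j\le\max_j\lambda_j\le A_{\rm dec}$.

We now apply the standard greedy decomposition of a forest into stars. While a non-root vertex remains, choose one of maximal depth, and remove its parent together with all remaining children of that parent. By maximality, these children have no remaining children. Every remaining non-root vertex therefore still has its parent.

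We end with $s$ disjoint stars and a set of leftover roots. If that set is empty, then $s\le\lfloor m/2\rfloor$ and $A^*\le sA_{\rm dec}$. Otherwise $s\le\lfloor(m-1)/2\rfloor$ and $A^*\le(s+1)A_{\rm dec}$. In both cases $A^*\le\lceil m/2\rceil A_{\rm dec}$. $\square$

The worst-case price is thus 1 for two classes, and already 2 for three classes.

## 4 Price of Decency for Gaussian Classes

In the previous examples, some classes are mixtures of others. This cannot happen for Gaussian classes with distinct means and a common covariance matrix. We show that the price is then smaller, but still unbounded.

**Definition 4.** A problem is *Gaussian* if $P_j=\mathcal N(\theta_j,\Sigma)$ on $\mathbb R^d$, with the same positive definite matrix $\Sigma$ for all $j$. The dimension, the means and the prevalences are arbitrary.

After a linear change of variables, we may assume $\Sigma=I$. Each function $\log(p_i/p_j)$ is affine. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $Z$ for a standard Gaussian vector, and $t_+=\max(t,0)$. We use three classical facts.

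- **Anderson's inequality** (Anderson, 1955). If $K$ is convex and $K=-K$, then $\mathbb P(Z+v\in K)\le\mathbb P(Z\in K)$ for every vector $v$.
- **Ehrhard's inequality** (Ehrhard, 1983). For convex sets $K,K'$ of positive Gaussian measure and $0<t<1$,
$$\Phi^{-1}\big(\mathbb P(Z\in tK+(1-t)K')\big)\ge t\,\Phi^{-1}\big(\mathbb P(Z\in K)\big)+(1-t)\,\Phi^{-1}\big(\mathbb P(Z\in K')\big).$$
- **Normal tails.** For $x>0$ we have $\Phi(-x)\le\min\big(e^{-x^2/2},\varphi(x)/x\big)$. For $x\ge1$ we have $\Phi(-x)\ge\varphi(x)/(2x)$.

### 4.1 Orthogonal Classes with Rare Neighbors

We start from the orthogonal signals of communication theory (see Gallager, 1968), and place a rare class just beyond each of them.

**Example 3.** Let $m\ge4$, $k=\lfloor m/2\rfloor$ and $a>0$, and let $e_0,\dots,e_{k-1}$ be the standard basis of $\mathbb R^k$. For $j<k$, class $j$ has mean $ae_j$ and prevalence $(1-1/k)/k$, and class $k+j$ has mean $(a+1/k)e_j$. If $m$ is odd, the last class has mean 0. The classes $k,\dots,m-1$ share the prevalence $1/k$ equally.

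**Proposition 1.** *In Example 3, let $q=\mathbb P(a+Z_0>\max_{1\le i<k}Z_i)$. For every $t>0$,*
$$(1-1/k)\,q\le A^*\le q+1/k, \tag{1}$$
$$A_{\rm dec}\le\frac{1+e^{a^2/2+a/(2k)}}{k}, \tag{2}$$
$$A_{\rm dec}\le2\Phi(t)-1+\frac1k+\frac1{2kt}+\sqrt{(1+t^{-2})\,\frac{e^{a^2/2-at}}{k}} . \tag{3}$$

*Proof.* Among the first $k$ classes, the largest density corresponds to the largest coordinate of $x$. Hence $\int\max_{j<k}\lambda_jp_j=(1-1/k)q$. The rare classes add at most $1/k$, which proves (1).

Let $h\in E$. Its accuracy is at most $\frac1k+\frac1k\sum_{j<k}M_{j,j}$. For $j<k$, put $z_j=x_j-a$, which is standard normal under $P_j$. If $\gamma$ denotes the standard Gaussian density on $\mathbb R^k$, then
$$\frac{p_{k+j}}{p_j}=\exp\Big(\frac{z_j}k-\frac1{2k^2}\Big),\qquad \frac{\gamma}{p_j}=\exp\Big(-az_j-\frac{a^2}2\Big).$$
The inequalities $M_{k+j,j}\le M_{j,j}$ and $e^u\ge1+u$ give
$$P_j[h_jz_j]\le\frac{M_{j,j}}{2k}. \tag{4}$$
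When $M_{j,j}>0$, apply Jensen's inequality to the probability density $h_jp_j/M_{j,j}$. With (4), it gives
$$\int h_j\gamma=P_j\big[h_je^{-az_j-a^2/2}\big]\ge M_{j,j}\,e^{-a/(2k)-a^2/2}.$$
This also holds when $M_{j,j}=0$. Since $\sum_{j<k}\int h_j\gamma\le1$, we obtain (2).

For (3), we deduce from (4) that $M_{j,j}\le P_j[h_j(1-z_j/t)]+\frac1{2kt}$. We split this expectation into three regions. The region $z_j>t$ makes a non-positive contribution. The region $|z_j|\le t$ contributes at most
$$\int_{-t}^t(1-z/t)\varphi(z)\,dz=2\Phi(t)-1.$$
On the region $z_j<-t$ we have $p_j\le e^{a^2/2-at}\gamma$, so
$$\frac1k\sum_{j<k}P_j[h_j\mathbf 1_{z_j<-t}]\le\frac{e^{a^2/2-at}}k .$$
Finally, $h_j^2\le h_j$ and $P_j[(1-z_j/t)^2]=1+t^{-2}$. By the Cauchy–Schwarz inequality, the contribution of the third region, averaged over $j<k$, is at most the last term of (3). $\square$

Inequality (4) explains the loss. A decent model can assign label $j$ to the easy points, where $z_j>0$, only if it balances them with ambiguous points, where $z_j<0$.

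### 4.2 Doubling of the Error

Conversely, balancing a convex region around its class mean is enough to satisfy all the constraints on that label.

**Lemma 2.** *In a Gaussian problem, let $g:\mathbb R^d\to[0,1]$ be a measurable function such that the sets $\{g>t\}$ are convex. Then*
$$\tilde g(x)=\min\big(g(x),\,g(2\theta_j-x)\big)$$
*is $j$-decent, and $P_j[\tilde g]\ge2P_j[g]-1$.*

*Proof.* The set $\{\tilde g>t\}$ is convex and symmetric about $\theta_j$. Anderson's inequality gives $P_i(\tilde g>t)\le P_j(\tilde g>t)$, and we integrate over $t\in[0,1]$. For the second assertion, note that $\tilde g(x)\ge g(x)+g(2\theta_j-x)-1$ and that $P_j$ is symmetric about $\theta_j$. $\square$

**Theorem 2.** *Every Gaussian problem satisfies*
$$1-A_{\rm dec}\le2\,(1-A^*).$$
*For every $\alpha\in(0,1)$, there is a sequence of Gaussian problems, with $m\to\infty$ classes in dimension $\lfloor m/2\rfloor$, such that*
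$$A^*\to\alpha\qquad\text{and}\qquad A_{\rm dec}\to\max(2\alpha-1,\,0).$$

*Proof.* The regions $B_j$ are defined by affine inequalities, so they are convex. Apply Lemma 2 to each $\mathbf 1_{B_j}$, and then Lemma 1. This gives
$$A_{\rm dec}\ge\sum_j\lambda_j\big(2P_j(B_j)-1\big)=2A^*-1.$$

For the second assertion, let $s=\Phi^{-1}(\alpha)$ and take Example 3 with $a=\sqrt{2\log k}+s$, which is positive for large $k$. It is classical that $\max_{1\le i<k}Z_i-\sqrt{2\log k}$ tends to 0 in probability. By (1), $A^*\to\Phi(s)=\alpha$.

Fix $t>\max(s,0)$. Then
$$\frac{a^2}2-at-\log k=(s-t)\sqrt{2\log k}+\frac{s^2}2-st\longrightarrow-\infty,$$
so (3) gives $\limsup A_{\rm dec}\le2\Phi(t)-1$. Letting $t$ decrease to $\max(s,0)$, we get $\limsup A_{\rm dec}\le\max(2\alpha-1,0)$. The first assertion supplies the matching lower limit. $\square$

For instance, a Bayes accuracy of 90% guarantees $A_{\rm dec}\ge80\%$, and nothing more. A Bayes accuracy of 50% guarantees no positive constant.

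### 4.3 Construction for Difficult Problems

When the classes overlap heavily, symmetrizing the Bayes regions may leave almost nothing. We instead compare each class with one auxiliary function, chosen by convex optimization. Its square plays the role of the auxiliary output distribution in coding converses (see Polyanskiy et al., 2010).

**Proposition 2.** *For every Gaussian problem, there is a positive function $r\in L^2(\mathbb R^d)$ such that, with $f_j=\log\dfrac{r^2}{\lambda_jp_j}$:*

1. *each $f_j$ is convex;*
2. *$P_j\big[(1-e^{f_j/2})_+^2\big]\le\frac12$ for each $j$;*
3. *$A_{\rm dec}\ge2\int r^2$.*

*Proof.* Put $u_j=\sqrt{\lambda_jp_j}$. We minimize $\int r^2$ over $L^2(\mathbb R^d)$ under the constraints
$$\int(u_j-r)_+^2\le\frac{\lambda_j}2\qquad(0\le j<m). \tag{5}$$
The feasible set is closed and convex, and $\max_ju_j$ satisfies all the constraints strictly. So a minimizer $r$ exists, and the multiplier theorem for strictly feasible convex programs applies (Luenberger, 1969, Section 8.3). It provides numbers $\pi_j\ge0$ such that $r$ minimizes
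$$\int r^2+\sum_j\pi_j\int(u_j-r)_+^2$$
over all of $L^2$, and such that (5) is an equality whenever $\pi_j>0$. This functional is differentiable. Setting its derivative to zero gives, almost everywhere,
$$r=\sum_j\pi_j(u_j-r)_+ . \tag{6}$$
The zero function violates (5), so some $\pi_j$ is positive.

The right side of (6) is the maximum of $\sum_{i\in S}\pi_i(u_i-r)$ over all sets $S$ of classes. Hence (6) is equivalent to
$$r=\max_S\frac{\sum_{i\in S}\pi_iu_i}{1+\sum_{i\in S}\pi_i}.$$
We use this formula to define $r$ at every point. Then $r>0$, and $r/u_j$ is a maximum of positive combinations of exponentials of affine functions. Its logarithm $f_j/2$ is therefore convex, which is assertion 1.

Put $g_j=(1-r/u_j)_+=(1-e^{f_j/2})_+$. The left side of (5) equals $\lambda_jP_j[g_j^2]$. This proves assertion 2, and shows that $P_j[g_j^2]=\frac12$ whenever $\pi_j>0$.

For assertion 3 we use (6) twice. First, $g_j\le(u_j/r-1)_+$, so dividing (6) by $r$ gives
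$$\sum_j\pi_jg_j\le1.$$
Second, $r(u_j-r)_+=u_j^2(g_j-g_j^2)$, so multiplying (6) by $r$ and integrating gives
$$\int r^2=\sum_j\pi_j\lambda_jP_j[g_j-g_j^2]=\sum_j\pi_j\lambda_j\Big(P_j[g_j]-\frac12\Big).$$
By assertion 1, the sets $\{g_j>t\}$ are convex. Let $\tilde g_j\le g_j$ be the $j$-decent function given by Lemma 2. Applying Lemma 1 to the functions $\pi_j\tilde g_j$, we find
$$A_{\rm dec}\ge\sum_j\lambda_j\pi_j\big(2P_j[g_j]-1\big)=2\int r^2.\qquad\square$$

### 4.4 Lower Tails of Convex Functions

To compare $A^*$ with $\int r^2$, we need to know that $\lambda_jp_j$ rarely exceeds $r^2$ by a large factor. The next lemma provides this. Its starting point, the concavity of the function $\zeta$ below, is the one used by Kwapień (1994) and by Paouris & Valettas (2018). The latter bound the lower tail in terms of the dispersion of $f$ around its median. We need a bound in terms of $\mathbb E\,e^{f}$, with the correct exponent and polynomial factor.

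**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If $f:\mathbb R^d\to\mathbb R$ is convex and $\mathbb E\big[(1-e^{f(Z)/2})_+^2\big]\le\frac12$, then for all $\tau\ge9$,*
$$\mathbb P(f(Z)\le-\tau)\le C_0\,\frac{e^{-\tau}}{\sqrt\tau}\;\mathbb E\,e^{f(Z)} .$$

*Proof.* Let $F(t)=\mathbb P(f(Z)\le t)$. We may assume $F(-\tau)>0$. Then $f$ is not constant, since a constant at most $-\tau$ would violate the hypothesis. A non-constant convex function on $\mathbb R^d$ is continuous and unbounded above, so $F<1$ everywhere.

The function $\zeta=\Phi^{-1}\circ F$ is thus finite on $[-\tau,\infty)$. It is concave there, by Ehrhard's inequality applied to the sublevel sets of $f$. It is also non-decreasing and tends to infinity, so it is strictly increasing. Define
$$v=\zeta(-4),\qquad a=\frac{\tau-4}{v-\zeta(-\tau)}>0,\qquad \ell(t)=v+\frac{t+4}a .$$
The line $\ell$ meets $\zeta$ at $-\tau$ and at $-4$. By concavity,
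$$\zeta\ge\ell\ \text{ on }[-\tau,-4],\qquad \zeta\le\ell\ \text{ on }[-4,\infty). \tag{7}$$
We also put $L=\tau-5$ and $\eta=6e^{-\tau/2}$. Since $\tau\ge9$, we have $L\ge4$ and $\eta\sqrt L\le1$. In particular, $\eta\le\frac12$ and $\eta\le\sqrt L/4$.

*Step 1: upper bound on the tail.* Let $\xi\ge0$ be independent of $Z$, with $\mathbb P(\xi\le t)=(1-e^{-t/2})^2$ for $t\ge0$. The hypothesis says that
$$\mathbb E\,F(-\xi)=\mathbb P(\xi\le-f(Z))\le\tfrac12 .$$
Restricting to $\xi\le4$ gives $\Phi(v)(1-e^{-2})^2\le\frac12$. Hence $\Phi(v)<0.67$ and $v<\frac12$.

If $\xi\le\tau$, then (7) and monotonicity give $\zeta(-\xi)\ge v-(\xi-4)_+/a$. Since $\Phi$ is $0.4$-Lipschitz, we have in all cases
$$F(-\xi)\ge\Phi(v)-\frac{0.4}a(\xi-4)_+-\mathbf 1_{\xi>\tau}.$$
Now $\mathbb P(\xi>t)\le2e^{-t/2}$, so $0.4\,\mathbb E(\xi-4)_+\le1.6e^{-2}<\frac13$. Taking expectations gives
$$\Phi(v)-\frac12\le\frac1{3a}+\frac\eta3 .$$
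For $0\le v\le\frac12$, the left side is at least $v\varphi(1/2)\ge v/3$. Whatever the sign of $v$, we conclude that
$$v\le\frac1a+\eta,\qquad\text{and so}\qquad F(-\tau)=\Phi\Big(v-\frac{\tau-4}a\Big)\le\Phi\Big(\eta-\frac La\Big). \tag{8}$$

*Step 2: lower bound on the exponential moment.* Let $G$ be standard normal and $Y=-4+a(G-v)$, so that $\mathbb P(Y\le t)=\Phi(\ell(t))$. By (7), $\mathbb P(f(Z)>t)\ge\mathbb P(Y>t)$ for $t\ge-4$. Hence $e^{f(Z)}$ stochastically dominates $e^Y\mathbf 1_{Y>-4}$, and
$$\mathbb E\,e^{f(Z)}\ge e^{-4-av}\,\mathbb E\big[e^{aG}\mathbf 1_{G>v}\big]=e^{-4-av+a^2/2}\,\Phi(a-v).$$
Using $av\le1+a\eta$, $v<\frac12$ and $\eta\le\frac12$, we obtain
$$\mathbb E\,e^{f(Z)}\ge e^{-6}\,\Phi(-\tfrac12)\,e^{(a-\eta)^2/2}. \tag{9}$$

*Step 3: elimination of $a$.* We claim that
$$\Phi\Big(\eta-\frac La\Big)\,e^{-(a-\eta)^2/2}\le4e^2\,\frac{e^{-L}}{\sqrt L}. \tag{10}$$
If $a\ge2\sqrt L$, then $a-\eta\ge\frac74\sqrt L$, so the left side is at most $e^{-3L/2}\le e^{-L}/\sqrt L$.

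If $a<2\sqrt L$, put $x=L/a-\eta$. Then $x\ge\sqrt L/4$, so $\Phi(-x)\le4e^{-x^2/2}/\sqrt L$. Moreover $x+(a-\eta)\ge2(\sqrt L-\eta)>0$, which implies
$$\frac{x^2+(a-\eta)^2}2\ge(\sqrt L-\eta)^2\ge L-2.$$
This proves (10).

The lemma follows from (8), (9) and (10), since $L=\tau-5\ge4\tau/9$. $\square$

### 4.5 Optimal Order of the Price

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every $m\ge2$,*
$$c\,\frac{\sqrt m}{(\log m)^{1/4}}\ \le\ \sup\frac{A^*}{A_{\rm dec}}\ \le\ C\,\frac{\sqrt m}{(\log m)^{1/4}},$$
*where the supremum is over all Gaussian problems with $m$ classes, in any dimension and with any prevalences.*

*Proof.* For the upper bound, take $r$ and $f_j$ from Proposition 2, and put $W=\int r^2$. For any $\tau\ge9$, we have at every point
$$\max_j\lambda_jp_j\le e^\tau r^2+\sum_j\lambda_jp_j\mathbf 1_{f_j\le-\tau}.$$
Lemma 3 applies to each function $z\mapsto f_j(\theta_j+z)$, and $\lambda_jP_j[e^{f_j}]=W$. Integrating the inequality above and using $W\le A_{\rm dec}/2$, we get
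$$A^*\le\frac{A_{\rm dec}}2\Big(e^\tau+C_0\,m\,\frac{e^{-\tau}}{\sqrt\tau}\Big).$$
Choose $e^\tau=e^9\sqrt m/(\log m)^{1/4}$. As $\log m\le m$, we have $\tau\ge9+\frac14\log m$. Both terms in parentheses are then at most an absolute constant times $\sqrt m/(\log m)^{1/4}$.

For the lower bound, we may assume that $m$ is large, since the ratio is always at least 1. Let $k=\lfloor m/2\rfloor$ and define $b$ by $\Phi(-b)=1/k$. Then $2\le b\le\sqrt{2\log k}$. Take Example 3 with $a=b/2$. By independence,
$$q\ge\mathbb P(a+Z_0>b)\,(1-1/k)^{k-1}\ge\frac{\Phi(-b/2)}e .$$
Inequalities (1) and (2), together with the normal tail bounds, give
$$A^*\ge\frac{\varphi(b/2)}{2e\,b},\qquad A_{\rm dec}\le3e^{b^2/8}\,\Phi(-b)\le\frac{3e^{b^2/8}\varphi(b)}b .$$
Hence $A^*/A_{\rm dec}\ge e^{b^2/4}/(6e)$. Finally, $1/k=\Phi(-b)\ge\varphi(b)/(2b)$ implies
$$e^{b^2/2}\ge\frac k{2\sqrt{2\pi}\,b}\ge\frac k{4\sqrt{\pi\log k}} .$$
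Taking square roots completes the proof. $\square$

All three theorems remain true if only deterministic models are allowed. The examples bound the accuracy of every model in $E$, and the models constructed for Theorems 1 and 2 are deterministic. The model of Proposition 2 is randomized. However, for finitely many atomless class distributions, every randomized model has the same confusion matrix as some deterministic model (Dvoretzky et al., 1951).

## 5 Conclusion

Discarding bad models costs no accuracy when there are two classes or when the prevalences are equal. In general, it can divide the attainable accuracy by $\lceil m/2\rceil$, and by no more. For Gaussian classes with a common covariance matrix, it at most doubles the error, and the worst-case accuracy ratio is of order $\sqrt m/(\log m)^{1/4}$. These guarantees cannot be improved, apart from the absolute constants in the last one.

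The losses come from the feature that motivates the criterion: it ignores the prevalences, so a rare class can prevent a model from predicting a frequent one. On unbalanced data, a model that fails the criterion may be far more accurate than any model that meets it.

These are worst-case statements, and our Gaussian examples have a dimension proportional to the number of classes. We have not determined the price of decency in a fixed dimension.
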